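# The Limits of Layer Aggregation on Sparse Two-Community Multilayer Networks with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms SCANC and SCALC of Zhao, Wang and Li cluster a multilayer network with covariates by summing one matrix per layer. We determine how much nonlinear or adaptive aggregation can improve on them, provided that it treats the connected components of a layer separately and ignores the layer index. Our model has $N$ nodes, two equal communities and $L\to\infty$ layers of mean degree $d$ and contrast $\varepsilon$. Half of the layers are assortative and half are disassortative, and $Ld^2\varepsilon^4\to\lambda$.

For fixed $d<1$ and $L^2\log N=o(N)$, we give a variational formula for the optimal co-membership error with general covariates. It is exact whenever its maximizer is unique. If the covariate information per node vanishes, the threshold for beating random guessing is $\lambda=1$ up to a critical degree $d_c\in[1/3,0.64]$, and is strictly smaller beyond it. For fixed $\varepsilon$ and such covariates, the threshold is $\lambda=1$ at every growth rate of $L$. The lower bounds allow unlimited computation and use no hardness conjecture.

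## 1 Introduction

A multilayer network with covariates consists of adjacency matrices $W(1),\dots,W(L)$ on $N$ common nodes, together with a covariate vector $Y_i$ for each node. A popular approach to community detection compresses the layers into one matrix. Averaging fails when assortative and disassortative layers cancel, so Lei and Lin [2] sum the squared layers instead. Zhao, Wang and Li [1] add covariates in the manner of [3]. They obtain the algorithms SCANC and SCALC, give upper bounds on their errors, and ask whether nonlinear or adaptive aggregation could do better.

The closest work on the limits of this problem is by Lei, Zhang and Zhu [4], who consider a fixed contrast and no covariates. Maximum likelihood is consistent when $dL\to\infty$, whereas the guarantee for the sum of squares needs $d\sqrt L\ge C\sqrt{\log N}$. Assuming the low-degree conjecture, they rule out polynomial-time methods when $d\sqrt L\le\frac12(\log N)^{-1.4}$. Sharp thresholds with covariates are studied in [5, 6], where the estimator sees the individual layers. For sums and thresholded sums of layers, see [7]. These works do not determine how much information survives nonlinear aggregation under signal cancellation.

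We determine this for two equal communities and equally many layers of each type. We treat all methods that see the connected components of the layers but not their layer indices. Write $\lambda=\lim Ld^2\varepsilon^4$.

For fixed $d<1$ and $L^2\log N=o(N)$, Theorem 1 bounds the optimal error by the maximizers of an explicit function. For the co-membership loss, the bound is attained when the maximizer is unique. The function has a quadratic term, which comes from the squared layers, and a quartic term, which comes from disjoint edges in one component. With vanishing covariate information, the quartic term lowers the threshold exactly when $d$ exceeds a critical value (Corollary 2).

For fixed contrast and vanishing covariate information, Theorem 3 locates the threshold at $\lambda=1$. For these methods, the $\sqrt L$ barrier of [4] is therefore unconditional, has no logarithmic gap, and has a sharp constant.

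Section 2 defines the class of methods, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material below.

### 1.1 Notations

Let $[L]=\{1,\dots,L\}$, $\mathcal X=\{x\in\{\pm1\}^N:\sum_ix_i=0\}$ and $m(x,x')=x^\top x'/N$. A graph $C$ has $|C|$ vertices and $e(C)$ edges. Shannon entropy is written $\mathrm{Ent}$. Limits are taken as $N\to\infty$, and $c$ denotes a positive constant that may change between lines.

## 2 Aggregation Methods

**Definition 1.** The *pool* is the multiset of all connected components of $W(1),\dots,W(L)$. Each component keeps its node names and loses its layer index. An *aggregation method* is any function of the pool and $Y$. It may be randomized and may depend on the model parameters.

Consider a statistic $\sum_l f(W(l),Y)$. Suppose that $f(W,Y)_{ij}$ depends on $W$ only through the component of $i$, and vanishes when $j$ lies outside that component. Then the statistic is a function of the pool and $Y$. This covers:

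- every matrix function of an adjacency matrix or of a regularized Laplacian;
- message-passing networks of any depth, run within each layer with shared weights;
- any number of such statistics, with each $f$ chosen after seeing the earlier ones.

In particular, SCANC and SCALC are aggregation methods for all tuning parameters, including the data-driven choices of [1]. So is the method of [2].

Methods that use a whole layer at once are not covered. Examples are layer-specific weights, the leading eigenvectors of each layer, and maximum likelihood.

## 3 Theoretical Limits

### 3.1 Multilayer Stochastic Blockmodel with Signal Cancellation

**Definition 2.** Let $N$ and $L$ be even, and fix signs $s_l\in\{\pm1\}$ with $\sum_ls_l=0$. Draw $x$ uniformly from $\mathcal X$. Given $x$, draw independently
$$W_{ij}(l)\sim\mathrm{Bernoulli}\Big(\frac dN(1+\varepsilon s_lx_ix_j)\Big)\quad(i<j),\qquad Y_i\sim p_{x_i}.$$

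The covariate densities $p_\pm$ are arbitrary and may depend on $N$. Bounded covariates with independent coordinates give an instance of the model in [1]. Put
$$T_i=\frac{p_+(Y_i)-p_-(Y_i)}{p_+(Y_i)+p_-(Y_i)},\qquad w_Y(x')=\prod_i(1+T_ix_i').$$
Throughout, we assume
$$L\to\infty,\qquad Ld^2\varepsilon^4\to\lambda<\infty,\qquad T_1\to T\text{ in distribution}.$$
The case $T=0$ means that the covariate information per node vanishes.

We measure a label estimate $\hat x\in\{\pm1\}^N$ and a co-membership estimate $\hat\Theta$ by
$$\mathrm{Err}(\hat x)=\frac{1-|m(\hat x,x)|}2,\qquad \mathrm{Loss}(\hat\Theta)=\frac{\|\hat\Theta-xx^\top\|_F^2}{N^2}.$$

### 3.2 Fixed Degree: Optimal Error and Critical Degree

In this subsection, assume
$$d\in(0,1)\text{ is fixed},\qquad \lambda>0,\qquad L^2\log N=o(N).\tag{A}$$
Thus $\varepsilon^4$ is of order $1/L$. Let $S=\sum_lW(l)^2$. Define
$$\psi_C(x')=\frac12\sum_{\sigma=\pm1}\prod_{ij\in C}(1+\sigma\varepsilon x_i'x_j'),\qquad \Lambda(x')=\sum_{C}\log\psi_C(x'),$$
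where $C$ runs over the pool, and
$$\Lambda^\circ(x')=\varepsilon^2\sum_{i<j}S_{ij}x_i'x_j'-\frac{N\lambda}4 .$$

If each component had its own independent sign, $\Lambda$ would act as the log-likelihood. In fact the components must fit together into $L$ layers, and a method could try to exploit this. The main step is to show that it gains nothing at leading order.

Give each node $L$ *slots*, so that there are $n=NL$ slots, each carrying the label of its node. At every node, assign the layers to the slots by an independent uniform bijection. Draw each layer's edges between its slots, and call the resulting graph $G$. This graph determines the pool.

The definitions of $\Lambda$ and $\Lambda^\circ$ extend to all graphs on the slots. In $\Lambda^\circ$, the sum then runs over the endpoints of two-edge paths. Let $Q$ be the Erdős–Rényi law on the slots with edge probability $d/n$. Section S.1 defines a class of *typical* graphs, closed under relabelling. Put
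$$R_x(G)=Q(G)\,e^{\Lambda(x)}\,1\{G\text{ typical}\}.$$
Let $R$ be the measure on $(x,Y,G)$ obtained by combining $R_x$ with the true law of $(x,Y)$.

**Proposition 3.1.** Under (A), $\mathbb P(E)\le o(1)+e^{o(N)}R(E)$ uniformly over events $E$ concerning $(x,Y,G)$.

Next we compare $\Lambda$ with a Gaussian field. Set
$$b=\frac d{1-d},\qquad \xi(m)=\frac\lambda2(m^2+bm^4),\qquad\theta(q)=q\xi'(q)-\xi(q).$$
Let $X_2,X_4$ be independent centred Gaussian fields on $\mathcal X$ with covariances $N\lambda m^2/2$ and $N\lambda bm^4/2$. Put $X=X_2+X_4-N\xi(1)/2$ and $X^\circ=X_2-N\lambda/4$.

**Proposition 3.2.** Assume (A), and let $G$ be a uniformly random relabelling of a typical graph. There is a random variable $\mathcal E\ge0$ with $\mathbb Ee^{K\mathcal E}=e^{o(N)}$ for every fixed $K$, uniformly over typical graphs, such that
$$\mathbb E\Big[e^{\Lambda(x)-\mathcal E}\Big(\sum_{x'}w(x')e^{\Lambda(x')}\Big)^\kappa\Big]\le\mathbb E\Big[e^{X(x)}\Big(\sum_{x'}w(x')e^{X(x')}\Big)^\kappa\Big]$$
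for all $x\in\mathcal X$, all $|\kappa|\le1$ and all weights $w\ge0$ on $\mathcal X$ with $w\not\equiv0$. The same holds with $\Lambda^\circ$ and $X^\circ$ inside the two sums.

The field $X$ is the log-likelihood of the spiked matrix-tensor model [8]. Let $\mathbb P(\sigma=\pm1\mid T)=(1\pm T)/2$, let $\zeta$ be an independent standard normal variable, and let $U=\gamma\sigma+\sqrt\gamma\zeta$. Define
$$\Psi(\gamma)=\mathbb E\log(\cosh U+T\sinh U)-\frac\gamma2,\qquad F(q)=\Psi(\xi'(q))-\frac{\theta(q)}2 .$$
Let $F^*=\max_{[0,1]}F$, and let $q_-\le q_+$ be the smallest and largest maximizers. Finally, put
$$Z_m=\frac1{|\mathcal X|}\sum_{x'\in\mathcal X:\,m(x,x')=m}w_Y(x')e^{X(x')+N\xi(m)},\qquad Z=\sum_mZ_m.$$

**Proposition 3.3.** There is a set $\mathcal A$ of pairs $(x,Y)$, of probability $1-o(1)$, on which uniformly
$$N^{-1}\mathbb E_X\log Z_m\le F(|m|)+o(1),\qquad N^{-1}\mathbb E_X\log Z\ge F^*-o(1).$$
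This holds for every $b\ge0$.

Proposition 3.3 adapts known arguments [9, 10] to balanced labels and covariates. The three propositions together give our main result.

**Theorem 1.** Assume (A).

1. Every aggregation method satisfies
$$\mathrm{Loss}\ge1-q_+^2-o_P(1),\qquad\mathrm{Err}\ge\frac{1-\sqrt{q_+}}2-o_P(1).$$
2. Some aggregation method has $\mathrm{Err}\le(1-q_-)/2+o_P(1)$. If $q_-=q_+$, some aggregation method has $\mathrm{Loss}=1-q_+^2+o_P(1)$.
3. Some function of $(S,Y)$, possibly randomized, has $\mathrm{Err}\le(1-q^\circ)/2+o_P(1)$. Here $q^\circ$ is the value of $q_-$ when $b$ is replaced by $0$.

These methods sample from Gibbs measures, and we do not claim that they are efficient.

**Corollary 2.** Assume (A) and $T=0$. Let $\lambda^*(d)=\sup\{\lambda:F^*=0\}$. If $\lambda<\lambda^*(d)$, every aggregation method has $\mathrm{Err}\to1/2$ in probability. If $\lambda>\lambda^*(d)$, some aggregation method has $\mathrm{Err}\le1/2-c$ with probability tending to one. If $\lambda>1$, that method can be based on $(S,Y)$. Moreover,
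$$\min\Big\{1,\frac{1-d}{2d}\Big\}\le\lambda^*(d)\le\min\{1,\,4(1-d)\log2\}.$$
There is $d_c\in[1/3,0.64]$ such that $\lambda^*(d)=1$ if and only if $d\le d_c$.

For $d\le d_c$, no aggregation therefore improves on the threshold reached by the sum of squares. For $d>d_c$, the nonlinear statistic $\Lambda$ succeeds strictly below $\lambda=1$.

**Remark 1.** For fixed $d\ge1$, with the other assumptions unchanged, every $\lambda>0$ suffices. Indeed, a method may delete edges independently to reduce the degree to $d'<1$. This changes $\lambda$ to $\lambda(d'/d)^2$, which exceeds $\lambda^*(d')$ when $d'$ is close to $1$.

### 3.3 Fixed Contrast: Sharp Threshold and Comparison

We now take the regime of [4], in which $\varepsilon$ is fixed and hence $d\to0$. No upper bound on $L$ is needed.

**Theorem 3.** Let $\varepsilon\in(0,1)$ be fixed and $T=0$.

1. If $\lambda<1$, every aggregation method has $\mathrm{Err}\to1/2$ in probability.
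2. If $\lambda>1$, a polynomial-time algorithm with input $S$ has $\limsup\mathbb E\,\mathrm{Err}<1/2$.

The next example shows that aggregation can discard information that is easy to use. The usefulness of weak side information in tensor problems was observed in [11].

**Proposition 3.4.** Fix $\varepsilon\in(0,1)$. Let $(\log N)^{13}\le L\le N$ and $d=(\log N)^6/L$. Let $Y_i\in\{\pm1\}$ have conditional mean $x_i/\log N$. Then every aggregation method has $\mathrm{Err}\to1/2$ in probability. However,
$$\hat x=\operatorname{sgn}\Big(\sum_l\operatorname{sgn}\big(Y^\top W(l)Y\big)\,W(l)Y\Big)$$
equals $x$ with probability tending to one.

## 4 Discussion

For sparse cancelling layers, our results answer the question of [1] within the class of Definition 1. In the regimes of Corollary 2 and Theorem 3, nonlinearity and adaptivity improve the threshold by at most a constant factor. For small degrees they do not improve it at all. Larger gains must use the fact that different components belong to the same layer, as in Proposition 3.4.

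We have not treated more than two communities or layers of unequal density. We also do not know whether the condition $L^2\log N=o(N)$ is needed in Theorem 1.

## Supplementary material

### S.1 Proof of Proposition 3.1

The strategy is that of quiet planting [12]: we show that the pool can be reassembled into layers in not many more ways than expected.

Call a colouring $\chi$ of the slots by $[L]$ *rainbow* if it is a bijection at every node. The true layer assignment is rainbow and is constant on the components of $G$. Fix $x$, and put $M=N/2$ and $z=L!/L^L$.

**Step 1: typical graphs.** For suitable constants $a,A>0$ and a sequence $\eta_N\to0$, the true pair $(G,\chi)$ has the following properties with probability $1-o(1)$.

- (G1) For every colour $l$, $\sum_{C:\chi(C)=l}|C|e^{ae(C)}\le AN$.
- (G2) The cycle rank of $G$ is at most $L\log N$, and at least $n/3$ slots are isolated.
- (G3) Among pairs of edges in a common tree component, $(1\pm\eta_N)nd^2/2$ are adjacent and $(1\pm\eta_N)nd^2b/2$ are not.

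To see this, let $C(i)$ be the component of node $i$ in one layer. Its number of edges is dominated by the total progeny of a branching process with offspring law $\mathrm{Bin}(N,(1+d)/(2N))$. Hence $\mathbb Ee^{3ae(C(i))}=O(1)$ for small $a$. Given $C(i)$, the component of a node outside $C(i)$ is stochastically smaller than it is unconditionally. Therefore
$$\operatorname{Var}\sum_ie^{ae(C(i))}\le\sum_i\mathbb E\big[|C(i)|e^{2ae(C(i))}\big]=O(N).$$
By Chebyshev's inequality, (G1) fails with probability $O(L/N)$.

Each layer has $O(1)$ cycles in expectation, and a node is isolated with probability $e^{-d}+o(1)>1/3$.

Two edges of a tree are the end edges of a unique path of length $k\ge2$, and they are adjacent exactly when $k=2$. A layer has $(1+o(1))Nd^k/2$ paths of length $k$ in expectation, with a geometric bound in $k$. Components with cycles contribute $o(N)$ in expectation, since $C(i)$ has exponential tails and is a tree with probability $1-o(1)$. Note that $\sum_{k\ge3}d^k=d^2b$.

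These counts, divided by $N$, have bounded variance and are independent across layers. Markov's and Chebyshev's inequalities now give (G2) and (G3).

Call $G$ *typical* if it satisfies (G2), (G3) and $\sum_C|C|e^{ae(C)}\le An$. Let $\mathcal G$ be the set of pairs $(G,\chi)$ satisfying (G1)–(G3) in which $\chi$ is rainbow and constant on components.

**Step 2: the likelihood.** Let $\nu_G$ colour the components independently, giving $C$ the colour $r$ with probability
$$\nu_C(r)=\frac{\prod_{ij\in C}(1+\varepsilon s_rx_ix_j)}{L\psi_C(x)}.$$
We have $L\nu_C(r)=1+s_r\tanh\big(\sum_{ij\in C}x_ix_j\operatorname{artanh}\varepsilon\big)$, so
$$\nu_C(r)\le2/L,\qquad|L\nu_C(r)-1|\le2\varepsilon e(C).\tag{1}$$

On $\mathcal G$ there are $O(n)$ edges. The absent edges thus contribute a factor $e^{-nd/2+O(L)}$, both under the model and under $Q$. The number of edges plus the number of components equals $n$ plus the cycle rank. It follows that, uniformly on $\mathcal G$,
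$$\mathbb P_x(G,\chi)=e^{o(N)}z^{-N}Q(G)e^{\Lambda(x)}\nu_G(\chi).\tag{2}$$

Let $\mathcal Z(G)=\nu_G(\text{rainbow})$. We will prove
$$\mathbb E_x[1_{\mathcal G}\,\mathcal Z(G)]\le z^Ne^{o(N)}.\tag{3}$$
Markov's inequality then gives $\mathcal Z(G)\le z^Ne^{o(N)}$ with probability $1-o(1)$. For such $G$, the sum of (2) over $\chi$ is at most $e^{o(N)}R_x(G)$. This proves the proposition.

**Step 3: symmetrization.** Given $(G,\chi)\in\mathcal G$, draw $\chi'\sim\nu_G$. There are $M$ slots with label $\pm$ and $\chi$-colour $l$. Let $\rho^\pm_{lr}$ be the fraction of them with $\chi'$-colour $r$.

Fix $\chi$. The weight
$$1_{\mathcal G}\,Q(G)e^{\Lambda(x)}\nu_G(\chi)\nu_G(\chi')$$
is invariant under slot permutations that preserve both the labels and $\chi$. Under this weight, we may replace $1\{\chi'\text{ rainbow}\}$ by its average over those permutations.

That average is $p(\rho^+)p(\rho^-)$, where $p$ is defined as follows. Fill an $L\times M$ array with independent rows, row $l$ being a uniform sequence with empirical distribution $\rho_l$. Then $p(\rho)$ is the probability that every column is a permutation of $[L]$.

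Applying (2) in both directions, we see that (3) follows from the uniform bound
$$\mathbb E_{\chi'\sim\nu_G}\,p(\rho^+)p(\rho^-)\le z^Ne^{o(N)}\qquad\text{on }\mathcal G.\tag{4}$$

**Step 4: counting permutations.** Define
$$h(u)=\frac1L\sum_{j=0}^{L-1}\log\Big(u+\frac{j(1-u)}{L-1}\Big).$$
This function is concave, increasing and nonpositive on $(0,1]$. It satisfies
$$h(1/L)=L^{-1}\log z\ge-1,\qquad h'(1/L)\le\beta:=1+\log L.$$
We interpret $0\cdot h(0)$ as $0$.

Let $\pi$ be a random permutation with $\mathbb P(\pi(l)=r)=\rho_{lr}$. Following [13, 14], reveal its values in a uniformly random order. Compare the conditional law of $\pi(l)$ with $\rho_l$ restricted to the unused values. Gibbs' inequality gives
$$\mathrm{Ent}(\pi)\le\sum_l\mathbb E\log\frac{\sum_{r\text{ unused}}\rho_{lr}}{\rho_{l\pi(l)}}.$$
The number $j$ of indices revealed after $l$ is uniform on $\{0,\dots,L-1\}$. Given $\pi$ and $j$, the numerator has mean $u+j(1-u)/(L-1)$, where $u=\rho_{l\pi(l)}$. By Jensen's inequality,
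$$\mathrm{Ent}(\pi)\le\sum_l\mathrm{Ent}(\rho_l)+\sum_{l,r}\rho_{lr}h(\rho_{lr}).$$

If $p(\rho)>0$, apply this to each column of a uniformly chosen array whose columns are all permutations. Subadditivity of entropy then bounds the number of such arrays. Row $l$ alone can be filled in at least $(M+1)^{-L}e^{M\mathrm{Ent}(\rho_l)}$ ways. Hence
$$p(\rho)\le(M+1)^{L^2}z^M\exp\Big(M\sum_lJ(\rho_l)\Big),\qquad J(u)=\sum_ru_r\{h(u_r)-h(1/L)\}\le1.$$

For each label, the rows $\rho^\pm_l$ are independent over $l$, because they involve disjoint sets of components. By Cauchy–Schwarz, (4) reduces to showing that each row $u=\rho_l^\pm$ satisfies
$$\mathbb Ee^{2MJ(u)}\le e^{o(N/L)}.\tag{5}$$

**Step 5: one row.** Put $\omega=a/6$. As $L\to\infty$,
$$h(\delta)+1\to\frac{\delta\log(1/\delta)}{1-\delta}.$$
We may therefore fix $\delta>0$ such that $2(h(\delta)+1)\le\omega$ for large $L$.

First consider rows with some $u_r>\delta$. By (G1), there is a constant $k_1$ such that components with more than $k_1$ slots cover at most $\delta M/2$ slots of colour $l$. So at least $\delta M/(2k_1)$ components must receive the colour $r$. By (1), such rows contribute at most
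$$e^{2M}L\,2^N(2/L)^{\delta M/(2k_1)}\le1.$$

Now fix a possible row $u$ with $\max_ru_r\le\delta$. Put
$$\Delta_r=u_r-1/L,\qquad t_r=3\operatorname{sgn}(\Delta_r)\min\{\beta|\Delta_r|,\omega\}.$$
We claim that
$$J(u)\le\frac13\sum_rt_r\Delta_r.\tag{6}$$
Subtract $h'(1/L)\Delta_r/L$ from the $r$th term of $J$, which leaves the sum unchanged. By concavity, the new term is at most $\beta\Delta_r^2$. If $\beta|\Delta_r|>\omega$, then $\Delta_r\ge1/L$ for large $L$. In that case the new term is also at most $u_r(h(\delta)+1)\le\omega\Delta_r$. This proves (6).

For a component $C$ of colour $l$, let $k_C$ count its slots with the chosen label. Then $\sum_Ck_C=M$ and $k_C\le e(C)+1$. Use $\log y\le y-1$ and $e^y-1\le y+y^2e^{|y|}$, together with (1) and (G1). For a constant $A_1$, this gives
$$\sum_C\log\sum_r\nu_C(r)e^{t_rk_C}\le\frac ML\sum_r\big\{t_r+A_1(\varepsilon|t_r|+t_r^2)\big\}.$$
Also $t_r\Delta_r\ge t_r^2/(3\beta)$. The Chernoff bound and (6) yield
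$$e^{2MJ(u)}\,\mathbb P(\text{row}=u)\le\exp\Big(M\sum_r\Big\{-\frac{t_r^2}{9\beta}+\frac{A_1(\varepsilon|t_r|+t_r^2)}L\Big\}\Big)\le e^{O(M\beta\varepsilon^2/L)}.$$
There are at most $(M+1)^L$ possible rows. Since $\beta\varepsilon^2\to0$ and $L\log N=o(N/L)$, we obtain (5). ∎

### S.2 Proof of Proposition 3.2

We use a multiplicative form of Lindeberg's replacement method, which was applied to blockmodels in [15]. Here $\tilde O$ hides powers of $\log L$.

Discard the components that contain a cycle or have more than $(\log L)^2$ edges. By typicality, the sum of $e(C)^2$ over them is
$$O(L\log^3N)+O\big(ne^{-a(\log L)^2/2}\big)=o(N).$$
So discarding them changes $\Lambda$ and $\Lambda^\circ$ uniformly by $o(N)$.

Reveal the positions of the remaining components in a fixed order. Before step $t$, the unused slots form a uniform subset of size at least $n/3$. Let $D_t$ be the $\ell_1$ distance between their empirical distribution over nodes and the uniform distribution. Put $D=\max_tD_t$. Hoeffding's inequality for sampling without replacement, applied to all $2^N$ sign vectors, gives
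$$\mathbb P(D>\delta)\le n2^Ne^{-n\delta^2/6}.\tag{7}$$

**Moments of one increment.** Let $C$ be the tree placed at step $t$. Suppose that it has $n_2$ adjacent and $n_4$ nonadjacent pairs of edges. For an edge set $B\subseteq C$, let $\partial B$ be its set of odd-degree vertices. Then
$$\psi_C(x')=\sum_{|B|\text{ even}}\varepsilon^{|B|}\prod_{v\in\partial B}x'_v.$$
Let $V(x')$ be the sum of these vertex products over $|B|=2$, and let $V^\circ(x')$ be the sum over adjacent pairs only. The increments of $\Lambda$ and $\Lambda^\circ$ are
$$f=\psi_C-1-\tfrac12\varepsilon^4V^2+\tilde O(\varepsilon^6),\qquad f^\circ=\varepsilon^2V^\circ.$$
Both are uniformly $\tilde O(\varepsilon^2)$.

We may sample the slots of $C$ with replacement. This changes the moments below by $\tilde O(\varepsilon^2/n)=\tilde O(\varepsilon^6)$. At a sampled slot, any $x'\in\mathcal X$ has mean at most $D_t$ in absolute value, and $x'x''$ has mean $m(x',x'')+O(D_t)$.

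In a tree, a nonempty $B$ has $|\partial B|\ge2$, and distinct edge sets have distinct boundaries. Write $e_t=\varepsilon^2D_t^2+\varepsilon^6$, so that $\varepsilon^4D_t\le e_t$. Conditionally on the past, with $m=m(x',x'')$, we get
$$\mathbb Ef(x')=-\tfrac12\varepsilon^4(n_2+n_4)+\tilde O(e_t),\qquad\mathbb Ef^\circ(x')=\tilde O(e_t),$$
$$\mathbb Ef(x')f(x'')=\varepsilon^4(n_2m^2+n_4m^4)+\tilde O(e_t).$$
Likewise, $\mathbb Ef^\circ(x')f(x'')$ and $\mathbb Ef^\circ(x')f^\circ(x'')$ both equal $\varepsilon^4n_2m^2+\tilde O(e_t)$.

The main terms are the mean and covariance of a Gaussian vector $g_t$. Take the $g_t$ independent, and write $f_t=(f,f^\circ)$.

**Replacement.** For a pair of fields $y=(y_1,y_2)$, let
$$\Phi(y)=e^{y_1(x)}\Big(\sum_{x'}w(x')e^{y_j(x')}\Big)^\kappa,\qquad j=1\text{ or }2.$$
For each order up to four, the absolute values of the partial derivatives of $\Phi$ sum to $O(\Phi)$, with a universal constant.

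Let $g$ be Gaussian with mean $\mu$ and covariance $\Sigma$, with all entries bounded by $v$. Put $\mathcal L=\mu\cdot\nabla+\frac12\Sigma:\nabla^2$. The function $s\mapsto\mathbb E\Phi(y+s\mu+\sqrt s(g-\mu))$ has derivatives $\mathbb E\mathcal L\Phi$ and $\mathbb E\mathcal L^2\Phi$. Hence
$$\mathbb E\Phi(y+g)=e^{O(v)}\Phi(y).\tag{8}$$
For $v\le1$, it also equals $\Phi(y)+\mathcal L\Phi(y)+O(v^2)\Phi(y)$.

Compare this with the Taylor expansion of $\Phi(y+f_t)$. For all $y$,
$$\mathbb E[\Phi(y+f_t)\mid\text{past}]\le e^{r_t}\,\mathbb E\Phi(y+g_t),$$
where $r_t=\tilde O(e_t)$ is nonnegative and determined by the past. Consequently,
$$e^{-\sum_{s\le t}r_s}\ \mathbb E_g\Phi\Big(\sum_{s\le t}f_s+\sum_{s>t}g_s\Big)$$
is a supermartingale. Moreover, $\sum_tr_t\le nL^{-1/3}D^2+o(N)$.

By (G3), the coefficients of $m^2$ and $m^4$ in the covariance of $\sum_tg_t$ are $N\lambda/2+o(N)$ and $N\lambda b/2+o(N)$. By (8), correcting these coefficients and the mean costs a factor $e^{o(N)}$. The constant $-N\lambda/4$ is common to $\Lambda^\circ$ and $X^\circ$.

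The inequality therefore holds with $\mathcal E=nL^{-1/3}D^2+o(N)$. By (7), $\mathbb Ee^{K\mathcal E}=e^{o(N)}$. ∎

### S.3 Proof of Proposition 3.3

For $q\in[0,1]$, put $\gamma=\xi'(q)$. Convexity gives
$$\xi(m)-\gamma m\ge-\theta(q)\qquad\text{for all }m.\tag{9}$$
In this section, $\langle\cdot\rangle$ is the Gibbs average along an interpolation, and $m_{12}$ is the overlap of two independent Gibbs samples.

**Upper bound (as in [9]).** Fix $m$ and take $q=|m|$. Inside $Z_m$, interpolate between $\sqrt\gamma\sum_i\zeta_ix_i'$ and $X_2+X_4$, with weights $\sqrt{1-t}$ and $\sqrt t$. By Gaussian integration by parts and (9), the derivative of $N^{-1}\mathbb E\log Z_m$ is
$$\tfrac12\big\{\xi(1)-\gamma-\mathbb E\langle\xi(m_{12})-\gamma m_{12}\rangle\big\}\le\tfrac12\{\xi(1)-\gamma+\theta(q)\}.$$
At $t=0$, insert the factor $\exp\{\operatorname{sgn}(m)\gamma x^\top x'-N\gamma q\}=1$, and extend the sum to $\{\pm1\}^N$. Since $2^N\le(N+1)|\mathcal X|$,
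$$\frac{\mathbb E_X\log Z_m}N\le-\frac{\theta(q)+\gamma}2+\frac1N\sum_i\mathbb E_\zeta\log(\cosh U_i+T_i\sinh U_i)+o(1),$$
where $U_i=\operatorname{sgn}(m)\gamma x_i+\sqrt\gamma\zeta_i$.

The summands are bounded, continuous in $T_i$ and equicontinuous in $\gamma$. So the law of large numbers holds uniformly in $m$. For $m\ge0$, the limit of the right side is $F(q)$.

For $m<0$, the limit is smaller by
$$\mathbb E\log\frac{1+T\tanh U}{1-T\tanh U}.$$
This is a relative entropy, and hence nonnegative. Indeed, $(T,U)$ has density $1+T\tanh U$ with respect to the product of its marginals, and $1-T\tanh U$ is also a density.

There are at most $N+1$ values of $m$. Gaussian concentration therefore gives $N^{-1}\mathbb E_X\log Z\le F^*+o_P(1)$.

**Lower bound (as in [10]).** Observe $Y$, the Gaussian model with $\xi$ replaced by $t\xi$, and $\sqrt{(1-t)\gamma}\,x_i+\zeta_i$ for every $i$. Let $Z(t)$ be the likelihood ratio against pure Gaussian noise and independent covariates of density $(p_++p_-)/2$. Then $Z(1)=Z$.

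The Gibbs measure is the posterior, so $x$ is exchangeable with the Gibbs samples. Integration by parts gives
$$\frac1N\frac{d}{dt}\mathbb E\log Z(t)=\tfrac12\mathbb E\langle\xi(m_{12})-\gamma m_{12}\rangle\ge-\frac{\theta(q)}2 .$$
By Gibbs' inequality, replacing the prior inside $Z(0)$ by independent signs can only decrease $\mathbb E\log Z(0)$. After this replacement it equals $N\Psi(\gamma)+o(N)$. Thus $N^{-1}\mathbb E\log Z\ge F^*-o(1)$.

The variable $N^{-1}\mathbb E_X\log Z$ is bounded above by a constant, is at most $F^*+o_P(1)$, and has mean at least $F^*-o(1)$. It therefore converges to $F^*$ in probability. ∎

### S.4 Proof of Theorem 1

Restricted to typical graphs, $Q$ is a mixture of uniform relabellings with total weight at most one. Apply Proposition 3.2 with $\kappa=1$ and $w$ a point mass at $x$. By Cauchy–Schwarz, for every fixed $\eta>0$,
$$R_x(\mathcal E>\eta N)\le e^{N\xi(1)/2}\big(\mathbb E\,e^{\mathcal E}1\{\mathcal E>\eta N\}\big)^{1/2}.$$
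The right side decays faster than any exponential in $N$. The case $\kappa=0$ now shows that $R$ has total mass $|R|\le e^{o(N)}$.

Under $R$, the conditional law of $x$ given $(G,Y)$ is proportional to $w_Ye^\Lambda$ on $\mathcal X$. Denote it by $\langle\cdot\rangle$. It depends only on the pool and $Y$.

**Concentration of the overlap.** Tilting by $e^{X(x)}$ shifts $X(x')$ by $N\xi(m(x,x'))$. For $w=w_Y/|\mathcal X|$, the right side of Proposition 3.2 is therefore $\mathbb E_XZ^\kappa$. Gaussian concentration gives
$$\mathbb E_XZ^\kappa\le\exp\{\kappa\,\mathbb E_X\log Z+\kappa^2N\xi(1)/2\}.$$
The same holds for every $Z_m$ that is not identically zero.

Fix $\eta'>0$ and $(x,Y)\in\mathcal A$. Apply Markov's inequality with small $\kappa$ of either sign, and use Proposition 3.3. Outside a set of $R_x$-mass $e^{-cN}$, the sum $\sum we^\Lambda$ is at least $e^{N(F^*-\eta')}$. Outside such a set, its part with overlap $m$ is also at most $e^{N(F(|m|)+\eta')}$, for every $m$.

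Call a pair $(x,x')$ *bad* if $|m(x,x')|$ is farther than $\eta$ from every maximizer of $F$. Taking $\eta'$ small gives
$$\int1_{\mathcal A}(x,Y)\,\big\langle1\{(x,x')\text{ bad}\}\big\rangle\,dR\le e^{-cN}.\tag{10}$$

**Part 1.** Condition on any randomness used by the method. Let $E$ be the event that $(x,Y)\in\mathcal A$ and
$$x^\top\hat\Theta x>(q_++2\eta)N\|\hat\Theta\|_F.$$
Suppose that $x^1,\dots,x^k$ all satisfy this for the same $(G,Y)$, where $k=\lceil\eta^{-2}\rceil$. Cauchy–Schwarz gives
$$k^{-2}\sum_{j,j'}m(x^j,x^{j'})^2>(q_++2\eta)^2.$$
So some pair with $j\ne j'$ is bad. By (10) and Hölder's inequality,
$$R(E)\le\Big(\int\langle1_E\rangle^kdR\Big)^{1/k}|R|^{1-1/k}\le(k^2e^{-cN})^{1/k}e^{o(N)}.$$
Proposition 3.1 gives $\mathbb P(E)\to0$. Thus the cosine between $\hat\Theta$ and $xx^\top$ is at most $q_++o_P(1)$, which gives the bound on Loss. Taking $\hat\Theta=\hat x\hat x^\top$ gives the bound on Err.

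**Part 2.** By (10) and Proposition 3.1, a sample from $\langle\cdot\rangle$ has absolute overlap at least $q_--o_P(1)$ with $x$.

Now suppose that $q_-=q_+$. Draw $x^1,\dots,x^k$ independently from $\langle\cdot\rangle$ conditioned on $(x^j,Y)\in\mathcal A$. With $c$ as in (10),
$$R\big(\mathcal A\cap\{\langle1_{\mathcal A}\rangle<e^{-cN/2}\}\big)\le e^{-cN/2}|R|.$$
So (10) also holds for the conditioned measure, with a smaller constant.

Under $1_{\mathcal A}R$, the vectors $x,x^1,\dots,x^k$ are exchangeable. Hence no pair among them is bad, except on a set of exponentially small mass. By Proposition 3.1, the estimator $\hat\Theta=k^{-1}\sum_jx^j(x^j)^\top$ satisfies
$$\mathrm{Loss}=1-q_+^2+O(\eta+1/k)$$
with probability $1-o(1)$. Let $\eta\to0$ and $k\to\infty$ slowly.

**Part 3.** Tilting by $e^{X(x)}$ shifts $X^\circ$ by $N\lambda m^2/2$. The proof of (10) therefore applies to the measure proportional to $w_Ye^{\Lambda^\circ}$, with $b=0$ in $F$. A sample from this measure proves the claim. ∎

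### S.5 Proof of Corollary 2

For $T=0$, integration by parts, a Gaussian change of measure and Jensen's inequality give
$$2\Psi'(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\zeta)=1-e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma\zeta)\le1-e^{-\gamma}.$$
Also $F'(q)=\frac12\xi''(q)\{2\Psi'(\xi'(q))-q\}$, which is negative for $q\ge1$. Hence
$$F^*=\max_{\gamma\ge0}\Big\{\Psi(\gamma)-\tfrac12\sup_m\big(\gamma m-\xi(m)\big)\Big\}.$$
For $\gamma>0$, the expression in braces is continuous and strictly increasing in both $\lambda$ and $b$. So $q_+=0$ when $\lambda<\lambda^*$, and $q_->0$ when $\lambda>\lambda^*$.

For every $b\ge0$, we have $F(q)=\lambda(\lambda-1)q^2/4+o(q^2)$ as $q\to0$. Thus $\lambda^*\le1$, and $q^\circ>0$ when $\lambda>1$. Theorem 1 now gives the statements about Err.

Since $\Psi(\gamma)\ge\gamma/2-\log2$,
$$F(1)\ge\frac{\lambda}{4(1-d)}-\log2.$$
This gives the other upper bound on $\lambda^*$.

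If $\lambda\le1$ and $2\lambda b\le1$, then for $0\le q<1$,
$$\xi'(q)\le q+q^3\le q+\frac{q^2}2+\frac{q^3}3+\frac{q^4}4\le-\log(1-q).$$
Hence $F'\le0$, which gives the lower bound on $\lambda^*$.

Monotonicity and continuity in $b$ give the existence of $d_c$. The two bounds place it between $1/3$ and $1-1/(4\log2)<0.64$. ∎

### S.6 Proof of Theorem 3

**Part 1.** Fix an even $g_0$ such that $\lambda':=\lambda g_0/(g_0-1)<1$. Split the layers into groups of even sizes $g\in[g_0,2g_0]$, each with equally many layers of either sign.

View each group as one edge-coloured multigraph. On each of its connected components, apply an independent uniform permutation of the $g$ colours. This does not change the pool, so it suffices to treat estimators that see the scrambled groups and $Y$.

Write the edge odds as $w(1+\varepsilon's_lx_ix_j)$, where $w=(1+o(1))d/N$ and $\varepsilon'\to\varepsilon$. Let $\mathbb P_0$ have independent edges with odds $w$ and independent covariates of density $(p_++p_-)/2$. Since the signs are balanced, one scrambled group has likelihood ratio
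$$e^{O(d^2)}\prod_K\varphi_K(x),\qquad\varphi_K(x)=\mathbb E_\pi\prod_{(ij,l)\in K}(1+\varepsilon's_{\pi(l)}x_ix_j).$$
Here $K$ runs over the components of the multigraph, and $0\le\varphi_K\le2^{e(K)}$.

A single edge has $\varphi_K=1$. A two-edge path with endpoints $i,k$ and colours $l,l'$ has $\varphi_K=1+\varepsilon'^2\tau_{ll'}x_ix_k$. Here $\tau_{ll}=1$, and $\tau_{ll'}=-1/(g-1)$ for $l\ne l'$. Thus
$$\sum_{l,l'}\tau_{ll'}=0,\qquad\sum_{l,l'}\tau_{ll'}^2=\frac{g^2}{g-1}.$$

Every configuration is a disjoint union of a matching and of components with at least two edges. Dropping the disjointness constraints between these pieces gives
$$\mathbb E_0\prod_K\varphi_K(x)\varphi_K(x')\le\mathbb P_0(\text{the group is a matching})\exp\Big(\sum_{K:\,e(K)\ge2}w^{e(K)}\varphi_K(x)\varphi_K(x')\Big).$$
The last sum runs over all connected coloured multigraphs with vertices in $[N]$.

Janson's inequality [16] bounds the probability of having no two-edge path by $e^{-\mu+\Delta}$. Here $\mu=(1+o(1))Ng^2d^2/2$ is the expected number of such paths, and $\Delta=O(d)\mu$ is the expected number of pairs of them that share an edge.

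In the sum over $K$, the two-edge paths contribute
$$\frac{Nd^2}2\Big(g^2+\frac{g^2}{g-1}\varepsilon^4m(x,x')^2+o(1)\Big).$$
The other multigraphs on at most three vertices contribute $O(d^2)$. By counting spanning trees, the rest contribute at most
$$\sum_{k\ge4}\binom Nkk^{k-2}(4gw)^{k-1}(1+4w)^{gk^2/2}=O(Nd^3).$$

The two leading terms $Ng^2d^2/2$ cancel. Multiply over the groups. The covariates contribute a factor of at most $(1+\mathbb ET_1^2)^N=e^{o(N)}$. So the full likelihood ratio $\ell_x$ satisfies, uniformly,
$$\mathbb E_0\,\ell_x\ell_{x'}\le\exp\{N\lambda'm(x,x')^2/2+o(N)\}.\tag{11}$$

Let $E=\{x:|m(\hat x,x)|\ge\eta\}$. By Cauchy–Schwarz, two independent draws from any distribution on $E$ have $\mathbb Em^2\ge\eta^4$. They therefore satisfy $m^2\ge\eta^4/2$ with probability at least $\eta^4/2$. It follows that
$$\mathbb P(x\in E)^2\le\mathbb E_0\Big(\frac1{|\mathcal X|}\sum_{x\in E}\ell_x\Big)^2\le\frac2{\eta^4|\mathcal X|^2}\sum_{x,x':\,m^2\ge\eta^4/2}\mathbb E_0\,\ell_x\ell_{x'}.$$
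The fraction of pairs with overlap $m$ is at most $(N+1)e^{-Nm^2/2}$. Since $\lambda'<1$, (11) shows that the right side tends to zero.

**Part 2.** We use the robust recovery theorem of Ding, d'Orsi, Nasser and Steurer [17]. Consider a blockmodel with independent uniform labels and edge probabilities $(D/N)(1+\delta x_ix_j)$, where $D,\delta$ are fixed and $D\delta^2>1$. Their theorem gives a polynomial-time algorithm whose expected absolute overlap is bounded away from zero. This remains true when an adversary changes a sufficiently small constant fraction of the edges.

Condition on $x$, and list all possible two-edge paths $\alpha$ within the layers. Let $p_\alpha$ be the probability that $\alpha$ is present. Reveal their indicators one at a time, and let $\hat p_\alpha$ be the conditional probability given the past.

If no path found so far shares an edge with $\alpha$, then Harris' inequality gives $\hat p_\alpha\le p_\alpha$. Hence
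$$\mathbb E|\hat p_\alpha-p_\alpha|=2\mathbb E(\hat p_\alpha-p_\alpha)_+\le2\,\mathbb P(\alpha\text{ and another path sharing an edge with it are present})=O(d)p_\alpha.$$
The indicators can thus be coupled to independent ones with $O(NLd^3)=o(N)$ expected disagreements.

For given endpoints $i,k$, the balance of the signs gives
$$\sum_\alpha p_\alpha=\frac{L(N-2)d^2}{N^2}(1+\varepsilon^2x_ix_k).$$
Moreover, $x$ can be coupled to independent labels with $o(N)$ expected disagreements. So the graph $\{ik:i\ne k,\ S_{ik}>0\}$ is within $o_P(N)$ edges of a blockmodel with $D=\lambda/\varepsilon^4$ and $\delta=\varepsilon^2$. Since $D\delta^2=\lambda>1$, the theorem applies. ∎

### S.7 Proof of Proposition 3.4

Here $\lambda=0$ and $T=0$, so the first claim follows from Theorem 3.

With probability $1-o(1)$, we have $|\sum_iY_i|\le N^{2/3}$ and $x^\top Y=(1+o(1))N/\log N$. Condition on such a pair $(x,Y)$.

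The variable $Y^\top W(l)Y$ has mean $(1+o(1))s_l\varepsilon Nd/\log^2N$ and variance $O(Nd)$, where $Nd\ge\log^6N$. The $i$th entry of $\sum_ls_lW(l)Y$ has mean $(1+o(1))x_i\varepsilon\log^5N$ and variance $O(\log^6N)$.

By Bernstein's inequality, each of these $L+N$ variables has the wrong sign with probability at most $e^{-c\log^2N}$. A union bound completes the proof. ∎
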